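# Hard Cases for the Conjugate Gradient Method and Euclid's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank's tridiagonal matrix and the one-dimensional Poisson matrix are classical hard cases for the Conjugate Gradient (CG) method, yet their residuals have been known exactly for only a few right-hand sides. This paper computes the CG and MINRES residuals at every step, in exact arithmetic, for all right-hand sides whose squared eigenvector coordinates are $1-2c\cos m\theta_j+c^2$. Here $2-2\cos\theta_j$ are the eigenvalues, $m$ is an integer, and $|c|\le1$. Up to scaling, this family contains the cases solved in Li's note on the two matrices and every column of the identity matrix. The residuals turn out to be governed by Euclid's algorithm. The same framework solves a two-material problem, loaded at the interface, without using its eigenvalues.

## 1 Introduction

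Frank [2] reported in 1960 that Richardson's method makes little progress on a certain positive definite tridiagonal system $Ax=b$. Golub and O'Leary [3] later singled the example out as hard for the conjugate gradient method (CG). The discrete one-dimensional Poisson equation, known as the model problem, is hard for the same reasons: its eigenvalues are spread like Chebyshev nodes, and its condition number is of order $n^2$. Meinardus' bound [11] reflects the second fact, but it is only an upper bound and it ignores $b$. What are the actual residuals for a given $b$?

Exact answers exist in isolated cases. Naiman, Babuška, and Elman [12] treated three right-hand sides of the model problem. Li [6] developed a framework for CG and the minimal residual method (MINRES). He obtained exact residuals for both matrices when all eigenvector coordinates have equal size [6, Theorems 3.1 and 4.1], and for the model problem with coordinates $\sin\theta_j$, which is MINRES with $b=e_1$ [6, Theorem 4.2]. Related formulas cover Meinardus' examples [8] and tridiagonal Toeplitz systems with $b=e_1$ or $e_n$ [7, 9]. The Lanczos coefficients of a path started at its second vertex appear in [5]. Liesen and Tichý [10] found the worst right-hand sides for the next-to-last step, and Beckermann and Kuijlaars [1] studied asymptotic rates for very smooth data.

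For other $b$, the bounds of [6, Theorem 2.2] lose the ratio of the largest to the smallest weighted coordinate. This is costly even for a point load $b=e_a$ in the model problem, whose coordinates are proportional to $\sin(aj\pi/(n+1))$. With uniform reference weights, the two MINRES bounds differ by a factor of at least $(n+1)/4$, and the lower one is zero if $\gcd(a,n+1)>1$.

In this paper we find the exact residuals for a two-parameter family of right-hand sides (Theorem 2.2). It contains the three exact formulas of [6], the three cases of [12], and all point loads for both matrices. To our knowledge, no formula was available for a general interior load. The answer is arithmetic in nature. For the model problem with $n=12$ and $b=e_5$, the squared energy error of CG starts at $40/13$, and the twelve steps reduce it by

$$\tfrac12,\ \tfrac12,\ \tfrac12,\ \tfrac12,\ \tfrac12,\quad \tfrac16,\ \tfrac16,\ \tfrac16,\quad \tfrac1{30},\ \tfrac1{30},\quad \tfrac1{120},\quad \tfrac1{520}.$$

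The run lengths $5,3,2,1,1$ are the smaller numbers in the successive pairs of Euclid's algorithm for $(5,8)$.

Our tools are classical: Szegő's passage to the unit circle, Schur's algorithm, and Geronimus' theorem [13]. Other explicit families of polynomials orthogonal on roots of unity were given by Zhedanov [15]. The new point is that Schur's algorithm preserves a certain class of rational functions of $z^u$ and $z^v$, and acts on the exponents $(u,v)$ as Euclid's algorithm.

Section 2 develops the framework and proves the main theorem. Sections 3 and 4 work out the point loads for Frank's example and for the model problem. Section 5 closes with some remarks.

**Notation.** The $j$th column of the identity matrix $I$ is $e_j$, and $\iota=\sqrt{-1}$. The polynomials of degree at most $i$ form $\Pi_i$, with $\Pi_{-1}=\{0\}$, and $\delta_z$ is the unit mass at $z$. We write $x\asymp_K y$ if $x/y$ lies between two positive constants that depend only on $K$. Arithmetic is exact, and the initial approximation is zero.

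## 2 A framework for exact CG and MINRES residuals

Let $A\in\mathbb R^{n\times n}$ be symmetric with

$$A=U\,\mathsf{diag}(\lambda_1,\dots,\lambda_n)\,U^T,\quad U^TU=I,\quad \lambda_j=2-2\cos\theta_j,\quad 0<\theta_j<\pi. \tag{2.1}$$

Any positive definite matrix has this form after scaling. Let $b\in\mathbb R^n$, $g=U^Tb$, and $\mathcal K_k=\mathsf{span}\{b,\dots,A^{k-1}b\}$. The squared residuals of MINRES and CG are

$$M_k=\min_{x\in\mathcal K_k}\|b-Ax\|_2^2=\min_p\sum_j g_j^2\,p(\lambda_j)^2,\qquad 
E_k=\min_{x\in\mathcal K_k}\|b-Ax\|_{A^{-1}}^2=\min_p\sum_j \frac{g_j^2}{\lambda_j}\,p(\lambda_j)^2,$$

where $p\in\Pi_k$ is real and $p(0)=1$. Define

$$\nu=\sum_j \frac{g_j^2}{2}\left(\delta_{e^{\iota\theta_j}}+\delta_{e^{-\iota\theta_j}}\right), \tag{2.2}$$

and let $D$ be its number of support points. Both methods terminate at step $D/2$.

We need three standard facts [13, Chapters 1–3]. Let $\mu$ be a measure on the unit circle that is invariant under conjugation and has $D_\mu<\infty$ support points. Its orthonormal polynomials $\varphi_i$, $0\le i<D_\mu$, have real coefficients. Put $P_i(\mu)=\varphi_i(1)^2$ and $Q_i(\mu)=\varphi_i(-1)^2$. First,

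$$C_i(\mu)\stackrel{\rm def}{=}\min_{f\in\Pi_i,\ f(1)=1}\int|f|^2d\mu=\Big(\sum_{l=0}^iP_l(\mu)\Big)^{-1}. \tag{2.3}$$

Second, Szegő's recurrence $\sqrt{1-\gamma_i^2}\,\varphi_{i+1}(z)=z\varphi_i(z)-\gamma_iz^i\varphi_i(1/z)$ holds with $\gamma_i\in(-1,1)$ for $i\le D_\mu-2$. Hence

$$\varphi_{i+1}(1)=\sqrt{\frac{1-\gamma_i}{1+\gamma_i}}\,\varphi_i(1),\qquad 
\varphi_{i+1}(-1)=-\sqrt{\frac{1+(-1)^i\gamma_i}{1-(-1)^i\gamma_i}}\,\varphi_i(-1). \tag{2.4}$$

Third, if $\mu$ has total mass 1, Geronimus' theorem says that the $\gamma_i$ are produced by Schur's algorithm:

$$F(z)=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta),\quad G_0=\frac{F-1}{F+1},\quad \gamma_i=G_i'(0),\quad G_{i+1}=\frac{G_i/z-\gamma_i}{1-\gamma_iG_i/z}. \tag{2.5}$$

The first index with $|G_i'(0)|=1$ is $D_\mu-1$.

The next two lemmas are consequences of this classical theory.

**Lemma 2.1** *For $0\le2k<D$,*

$$M_k=C_{2k}(\nu),\qquad E_k=\frac14\sum_{i=2k}^{D-1}\frac1{P_i(\nu)}. \tag{2.6}$$

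*Proof:* The functions $f(z)=z^kp(2-z-z^{-1})$ are exactly the real $f\in\Pi_{2k}$ with $f(1)=1$ and $f(z)=z^{2k}f(1/z)$. So $M_k$ and $E_k$ are the minima of $\int|f|^2d\nu$ and $\int|f|^2|1-z|^{-2}d\nu$ over such $f$. Both functionals are convex, and both are unchanged when the coefficients of $f$ are conjugated or reversed. We may therefore minimize over all $f\in\Pi_{2k}$ with $f(1)=1$. This gives the first formula.

The quotients $f/(1-z)$ run through $1/(1-z)+\Pi_{2k-1}$. Since $\varphi_0,\dots,\varphi_{D-1}$ is an orthonormal basis of $L^2(\nu)$,

$$E_k=\sum_{i=2k}^{D-1}\Big|\int\frac{\overline{\varphi_i}}{1-z}\,d\nu\Big|^2.$$

Now $(\varphi_i(1)-\varphi_i(z))/(1-z)\in\Pi_{i-1}$ is orthogonal to $\varphi_i$. Thus

$$\varphi_i(1)\int\frac{\overline{\varphi_i}}{1-z}\,d\nu=\int\frac{|\varphi_i|^2}{1-z}\,d\nu=\frac12,$$

by the symmetry of $\nu$ and the identity $\frac1{1-z}+\frac1{1-\bar z}=1$ for $|z|=1$, $z\ne1$. ∎

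**Lemma 2.2** *Let $\mu_\pm=\mu(\{\pm1\})$ and $\tilde\mu=\mu-\mu_+\delta_1-\mu_-\delta_{-1}$. Write $P_l=P_l(\mu)$ and $Q_l=Q_l(\mu)$, and let $\chi_i=1$ for even $i$ and $\chi_i=0$ for odd $i$. For $i<D_{\tilde\mu}$,*

$$C_i(\tilde\mu)=\left[\sum_{l=0}^iP_l+\frac{\chi_i\,\mu_-P_iQ_i}{1-\mu_-\sum_{l=0}^iQ_l}\right]^{-1}-\mu_+. \tag{2.7}$$

*Proof:* Let $y=(\varphi_l(1))_{l\le i}$ and $w=(\varphi_l(-1))_{l\le i}$. The Gram matrix of $\varphi_0,\dots,\varphi_i$ for $\mu-\mu_-\delta_{-1}$ is $I-\mu_-ww^T$, and it is positive definite. By the Sherman–Morrison formula,

$$\frac1{C_i(\mu-\mu_-\delta_{-1})}=y^T(I-\mu_-ww^T)^{-1}y=y^Ty+\frac{\mu_-(y^Tw)^2}{1-\mu_-w^Tw}.$$

By (2.4), the terms of $y^Tw$ with indices $2l$ and $2l+1$ cancel. So $(y^Tw)^2=\chi_iP_iQ_i$. Removing the mass at $1$ lowers the minimum in (2.3) by $\mu_+$, because $f(1)=1$. ∎

We now describe the measures for which the $P_i$ can be found. They are parametrized by two positive integers and two *labels* $\xi,\eta$, both of one of the following kinds.

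- *Regular labels* are numbers in $(-1,1)$, with the usual product and negation. We set
$$t(\xi)=\frac{1-\xi}{1+\xi},\qquad \alpha(\xi,\eta)=\frac{\eta(1-\xi^2)}{1-\xi^2\eta^2}.$$
- *Limiting labels* are pairs $\xi=(\sigma,q)$, $\eta=(\sigma',r)$, with signs $\sigma,\sigma'=\pm1$ and weights $q,r>0$. We set $\xi\eta=(\sigma\sigma',q+r)$, $-\xi=(-\sigma,q)$, and
$$t(\xi)=q^\sigma,\qquad \alpha(\xi,\eta)=\frac{\sigma' q}{q+r}.$$

The second kind arises from the regular labels $\sigma e^{-sq}$ as $s\to0^+$. With $\alpha=\alpha(\xi,\eta)$ and $\beta=\alpha(\eta,\xi)$, define

$$R_{\xi,\eta}(X,Y)=\frac{XY-\alpha X-\beta Y}{1-\beta X-\alpha Y}=R_{\eta,\xi}(Y,X).$$

**Lemma 2.3** *We have $|\alpha|<1$ and*

$$\frac{1+\alpha}{1-\alpha}=\frac{t(\xi^2\eta)}{t(\eta)},\qquad 
R_{\xi,\eta}(X,XY)=X\,\frac{R_{\xi,\xi\eta}(X,Y)-\alpha}{1-\alpha R_{\xi,\xi\eta}(X,Y)}. \tag{2.8}$$

*If the labels are limiting and have equal signs, then $\alpha+\beta=\pm1$. Otherwise $|\alpha+\beta|<1$ and*

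$$\frac{1+\alpha+\beta}{1-\alpha-\beta}=\frac1{t(\xi)t(\eta)}. \tag{2.9}$$

*Proof:* For regular labels,

$$1\pm\alpha=\frac{(1\pm\eta)(1\mp\xi^2\eta)}{1-\xi^2\eta^2},\qquad \alpha+\beta=\frac{\xi+\eta}{1+\xi\eta}.$$

For limiting labels,

$$1+\sigma'\alpha=\frac{2q+r}{q+r},\qquad 1-\sigma'\alpha=\frac r{q+r},\qquad \alpha+\beta=\frac{\sigma'q+\sigma r}{q+r}.$$

These identities give every claim except the second one in (2.8). In both cases they also give

$$\frac{\alpha\beta}{1-\alpha^2}=\alpha(\xi,\xi\eta),\qquad \frac{\beta}{1-\alpha^2}=\alpha(\xi\eta,\xi).$$

Put $\psi=R_{\xi,\eta}(X,XY)/X=(XY-\alpha-\beta Y)/(1-\beta X-\alpha XY)$. Then

$$\frac{\psi+\alpha}{1+\alpha\psi}=\frac{(1-\alpha^2)XY-\alpha\beta X-\beta Y}{(1-\alpha^2)-\beta X-\alpha\beta Y}=R_{\xi,\xi\eta}(X,Y).$$

Solving for $\psi$ completes the proof. ∎

Let $u_0,v_0$ be positive integers, $N=u_0+v_0$, and $d=\gcd(u_0,v_0)$. Starting from $(u_0,\xi_0),(v_0,\eta_0)$, run Euclid's algorithm on *states* $(u,\xi),(v,\eta)$:

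- if $u<v$, replace $(v,\eta)$ by $(v-u,\xi\eta)$;
- if $u>v$, replace $(u,\xi)$ by $(u-v,\xi\eta)$;
- stop when $u=v=d$.

The sum $u+v$ of each new state is the maximum of $u$ and $v$ in the preceding one. So each integer $h$ with $d<h\le N$ satisfies

$$\max(u,v)<h\le u+v$$

for exactly one state, which we call the *state at level $h$*. Define

$$H_h=\begin{cases}t(\xi)\,t(\eta)\,t(\xi\eta)\ \text{ in the state at level }h,& d<h\le N,\\ t(\xi\eta)\ \text{ in the last state},&1\le h\le d.\end{cases}$$

The framework rests on the following assumption on $\mu$.

$$\boxed{\ \mu\text{ has mass }1,\text{ and }G_0(z)=\varepsilon R_{\xi_0,\eta_0}(z^{u_0},z^{v_0})\text{ in (2.5), where }\varepsilon=\pm1.\ } \tag{2.10}$$

**Theorem 2.1** *Suppose (2.10) holds. Then $D_\mu=N-d$ if the labels of the last state are limiting and have equal signs, and $D_\mu=N$ otherwise. For $0\le i<D_\mu$,*

$$P_i(\mu)=\left(H_{N-i}/H_N\right)^{\varepsilon}. \tag{2.11}$$

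*The same formula gives $Q_i(\mu)$ once $\xi_0,\eta_0,\varepsilon$ are replaced by $(-1)^{u_0}\xi_0$, $(-1)^{v_0}\eta_0$, $(-1)^N\varepsilon$.*

*Proof:* Negating $G_0$ negates every $G_i$ and $\gamma_i$, and so inverts every $P_i$ by (2.4). We may thus assume $\varepsilon=1$. We show by induction that for each state, with $i=N-u-v$,

$$G_i(z)=R_{\xi,\eta}(z^u,z^v),\qquad P_i=H_{u+v}/H_N.$$

This is true for the first state. Suppose it holds for a state with $u<v$; the case $u>v$ is symmetric. Apply (2.8) with $X=z^u$ and $Y=z^{v-u}$. Since $R_{\xi,\xi\eta}(0,0)=0$, the next $u$ steps of (2.5) give

$$\gamma_i=\dots=\gamma_{i+u-2}=0,\qquad \gamma_{i+u-1}=-\alpha,\qquad G_{i+u}=R_{\xi,\xi\eta}(z^u,z^{v-u}).$$

By (2.4), $P_i=\dots=P_{i+u-1}$. These indices correspond to the levels $u+v,\dots,v+1$ of the present state. Moreover,

$$\frac{P_{i+u}}{P_i}=\frac{1+\alpha}{1-\alpha}=\frac{t(\xi)\,t(\xi\eta)\,t(\xi^2\eta)}{t(\xi)\,t(\eta)\,t(\xi\eta)}=\frac{H_v}{H_{u+v}}.$$

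This completes the induction.

In the last state $i=N-2d$ and

$$G_i=z^d\,\frac{z^d-(\alpha+\beta)}{1-(\alpha+\beta)z^d}.$$

So the next $d$ coefficients are $0,\dots,0,-(\alpha+\beta)$. If $|\alpha+\beta|=1$, then $D_\mu=N-d$. Otherwise (2.9) gives $P_{N-d}=H_d/H_N$, and $G_{N-d}=z^d$. The remaining coefficients are then $0,\dots,0,1$, so $D_\mu=N$ and (2.11) holds throughout.

Finally, $Q_i(\mu)$ equals $P_i$ of the measure reflected by $z\mapsto-z$, for which $G_0(z)$ becomes $G_0(-z)$. The last claim now follows from $R_{\xi,\eta}(-X,Y)=-R_{-\xi,\eta}(X,Y)$ and $R_{\xi,\eta}(X,-Y)=-R_{\xi,-\eta}(X,Y)$. ∎

Our main theorem restates this in terms of $Ax=b$. It applies to Frank's example with $N=2n+1$, $\varepsilon=-1$, and to the model problem with $N=2n+2$, $\varepsilon=1$.

**Theorem 2.2** *Let $A$ be as in (2.1), and suppose the $2n$ numbers $e^{\pm\iota\theta_j}$ are precisely the non-real roots of $z^N=\varepsilon$, where $\varepsilon=\pm1$. Let $g=U^Tb$ satisfy*

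$$g_j^2=1-2c\cos m\theta_j+c^2\qquad(1\le j\le n) \tag{2.12}$$

*for an integer $0<m<N$ and a real $c$ with $|c|\le1$. Take $u_0=m$, $v_0=N-m$, and*

$$\xi_0=c,\ \eta_0=\varepsilon c\quad\text{if }|c|<1;\qquad \xi_0=(c,1),\ \eta_0=(\varepsilon c,1)\quad\text{if }|c|=1.$$

*Let $P_i,Q_i$ be given by (2.11) and its counterpart in Theorem 2.1. Put $Z=N(1+c^2)$, and let $\mu_\pm=(1-c(\pm1)^m)^2/Z$ if $(\pm1)^N=\varepsilon$ and $\mu_\pm=0$ otherwise. Let $C_i$ be the right-hand side of (2.7), with $1/C_{-1}=0$. Then for $0\le 2k<D$,*

$$M_k=\frac Z2\,C_{2k},\qquad E_k=\frac Z8\sum_{i=2k}^{D-1}\Big(\frac1{C_i}-\frac1{C_{i-1}}\Big)^{-1}. \tag{2.13}$$

*Proof:* Let

$$\mu=\frac1Z\sum_{\zeta^N=\varepsilon}|1-c\zeta^m|^2\,\delta_\zeta,\qquad s=\frac c{1+c^2}.$$

Its moments are $\int\zeta^l d\mu=\tau_l-s(\tau_{l-m}+\tau_{l+m})$, where $\tau_l=\varepsilon^{l/N}$ if $N$ divides $l$ and $\tau_l=0$ otherwise. In particular $\mu$ has mass 1. With $X=z^m$ and $Y=z^{N-m}$, summing $F=1+2\sum_{l\ge1}z^l\int\zeta^ld\mu$ gives

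$$F=\frac{1+\varepsilon XY-2sX-2\varepsilon sY}{1-\varepsilon XY},\qquad G_0=\varepsilon\,\frac{XY-\varepsilon sX-sY}{1-sX-\varepsilon sY}.$$

For either kind of label, $\alpha(\xi_0,\eta_0)=\varepsilon s$ and $\alpha(\eta_0,\xi_0)=s$. Hence (2.10) holds, and Theorem 2.1 gives $P_i(\mu)$ and $Q_i(\mu)$.

The masses of $\mu$ at $\pm1$ are $\mu_\pm$, and $\nu=(Z/2)\tilde\mu$. So $C_i(\nu)=(Z/2)C_i$ by Lemma 2.2. Now use Lemma 2.1 and $P_i(\nu)=1/C_i(\nu)-1/C_{i-1}(\nu)$. ∎

*Remark* **2.1** For $c=0$ all $P_i$ and $Q_i$ equal 1. Then (2.13) gives

$$M_k=\frac{(2n+1)(n-k)}{2(2k+1)(n-k)+1}\quad\text{and}\quad M_k=\frac{(n-k)(n-k+1)}{(2k+1)(n-k)+k+1}$$

for Frank's example and the model problem, respectively. These are equivalent to [6, (3.12) and (4.13)]. Formula [6, (4.14)] is the case $(c,m)=(1,2)$ of the model problem. The three cases of [12] are $M_k$ for $(c,m)=(1,1)$, and $M_k$ and $E_k$ for $c=0$.

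*Remark* **2.2** Each solved case also gives bounds for other right-hand sides. Let $k<n$, write $M_k(w)$ for the minimum with positive weights $w_j$ in place of $g_j^2$, and let $p$ be optimal for positive weights $\omega_j$. The numbers $\pi_j=\omega_jp(\lambda_j)^2/M_k(\omega)$ sum to 1, and

$$\Big(\sum_j\pi_j\frac{\omega_j}{w_j}\Big)^{-1}\le\frac{M_k(w)}{M_k(\omega)}\le\sum_j\pi_j\frac{w_j}{\omega_j}.$$

The upper bound comes from trying $p$. The lower bound is the Cauchy–Schwarz inequality applied to $\sum_j\omega_jp(\lambda_j)\tilde p(\lambda_j)=M_k(\omega)$, which holds for every admissible $\tilde p$. This standard duality argument replaces the minimum and maximum in [6, (2.25)] by means.

For point loads the labels are limiting, and their weights $q,r$ are simply added at each step. The next lemma evaluates the sums that arise. The three multiplicities in (2.14) are those of the three-gap theorem [14], and related sums over Farey neighbours occur in Hata [4].

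**Lemma 2.4** *Run Euclid's algorithm with limiting labels of weights $q,r$.*

*(a) The quantity $ur+vq$ is the same in every state.*

*(b) For a function $f$ of two variables and $d<h\le N$, define in the state at level $h$*

$$W_f(h)=(h-u)f(u,q)+(h-v)f(v,r)+(u+v-h)f(|u-v|,q+r), \tag{2.14}$$

*and let $W_f(d)=d\,f(0,q+r)$ in the last state. Then, in the state at level $h$,*

$$W_f(h)-W_f(h-1)=f(u,q)+f(v,r)-f(|u-v|,q+r).$$

*(c) If the initial weights are 1 and the partial quotients of $u_0/v_0$ are at most $K$, then $q\asymp_K r\asymp_K N/h$ at level $h$.*

*Proof:* Part (a) follows from $u(q+r)+(v-u)q=ur+vq$.

For (b), the right-hand side of (2.14) is affine in $h$ with the stated slope. It remains to check that its value at $h=\max(u,v)$ is $W_f(h)$. If $u<v$, the present state and the next one both give $(v-u)f(u,q)+uf(v-u,q+r)$. The case $u>v$ is symmetric, and the case $u=v$ is the definition of $W_f(d)$.

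For (c), the same number is subtracted at most $K$ times in succession. Hence $u/v$ and $v/u$ are at most $K+1$. At the start of such a run, the weight to be increased is at most the other weight. So $q/r$ and $r/q$ are also at most $K+1$. It follows that $u\asymp_K v\asymp_K h$, and $ur+vq=N$ gives the claim. ∎

## 3 Frank's example

Frank's matrix is

$$A=\begin{pmatrix}1&-1&&\\-1&2&\ddots&\\&\ddots&\ddots&-1\\&&-1&2\end{pmatrix}\in\mathbb R^{n\times n}. \tag{3.1}$$

With $N=2n+1$, it satisfies (2.1) with $\theta_j=(2j-1)\pi/N$ and $U_{ij}=\frac2{\sqrt N}\cos\frac{(2i-1)\theta_j}2$; see [6, Section 3].

Fix $1\le a\le n$. Run Euclid's algorithm from $u=2a-1$, $v=2n+2-2a$, with weights $q=r=1$. Since $d=\gcd(2a-1,N)$ is odd, exactly one of $u,v,|u-v|$ is even in each state. Let $q_*$ be the corresponding one of $q,r,q+r$. Write $\mathrm{odd}(u)=1$ if $u$ is odd and $\mathrm{odd}(u)=0$ otherwise.

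**Theorem 3.1** *For the matrix (3.1) and $b=e_a$, CG and MINRES terminate at step $(N-d)/2$. For every earlier $k$, with $h=N-2k$ and the state at level $h$,*

$$E_k=\frac12\left[\mathrm{odd}(u)\frac{h-u}q+\mathrm{odd}(v)\frac{h-v}r+\mathrm{odd}(u-v)\frac{u+v-h}{q+r}\right], \tag{3.2}$$

$$\frac1{M_k}=\sum_{j=h}^N\left[\frac{qr(q+r)}{2q_*^2}\right]_{\text{level }j}. \tag{3.3}$$

*If the partial quotients of $(2a-1)/(2n+2-2a)$ are at most $K$, then $E_k\asymp_K(h^2-d^2)/N$.*

*Proof:* We have $Ng_j^2=2+2\cos(2a-1)\theta_j$, which is (2.12) with $c=-1$ and $m=2a-1$. Here $Z=2N$ and $\mu_\pm=0$. So $\nu$ is the measure $\mu$ in the proof of Theorem 2.2. It satisfies (2.10) with $\varepsilon=-1$, $\xi_0=(-1,1)$, and $\eta_0=(1,1)$.

Initially the signs of the two labels are $(-1)^u$ and $(-1)^v$, and each step preserves this property. In the last state both signs are $-1$, so $D=N-d$. For $j>d$ we get $H_j=q_*^2/(qr(q+r))$, and $H_N=1/2$. Theorem 2.1 yields

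$$P_{N-j}(\nu)=\frac{qr(q+r)}{2q_*^2}\quad\text{at level }j, \tag{3.4}$$

and (3.3) follows from Lemma 2.1 and (2.3).

Next take $f(u,q)=\mathrm{odd}(u)/q$ in Lemma 2.4(b). Then $W_f(d)=0$. The difference $W_f(j)-W_f(j-1)$ is

$$\frac1r-\frac1{q+r},\qquad \frac1q-\frac1{q+r},\qquad\text{or}\qquad\frac1q+\frac1r,$$

according as $u$, $v$, or $u-v$ is even. In each case it equals $q_*^2/(qr(q+r))=1/(2P_{N-j})$. By (2.6), $E_k=W_f(h)/2$, which is (3.2).

Under the last hypothesis, Lemma 2.4(c) and (3.4) give $P_{N-j}\asymp_K N/j$. Summing the reciprocals over $d<j\le h$ finishes the proof. ∎

For $a=1$, formula (3.2) reduces to $E_k=n-k$. For loads with bounded partial quotients and $d=1$, the squared error instead decays like $(n-k)^2/n$.

## 4 The model problem

The model matrix has $2$ on the diagonal and $-1$ on the two adjacent diagonals. We treat a more general matrix at no extra cost.

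Let $L=n+1$, $1\le a\le n$, and $q_0,r_0>0$. Define the symmetric matrix $B$ by

$$x^TBx=q_0\sum_{i=1}^a(x_i-x_{i-1})^2+r_0\sum_{i=a+1}^{L}(x_i-x_{i-1})^2,\qquad x_0=x_L=0,$$

where $x_1,\dots,x_n$ are the entries of $x$. It describes two materials that meet at node $a$. With $\Delta$ the diagonal part of $B$, let

$$A=2\Delta^{-1/2}B\Delta^{-1/2}. \tag{4.1}$$

CG for $A$ is then equivalent to Jacobi-preconditioned CG for $B$.

Put $\rho=q_0/(q_0+r_0)$. The matrix $A$ differs from the model matrix only in the entries linking node $a$ to its left and right neighbours, which are $-\sqrt{2\rho}$ and $-\sqrt{2(1-\rho)}$. The model problem is the case $q_0=r_0=1$. Since $A$ is positive definite and is similar to $4I-A$ by a change of signs, (2.1) holds.

**Lemma 4.1** *For the matrix (4.1) and $b=e_a$, the measure $\nu$ satisfies (2.10) with $\varepsilon=1$, $u_0=2a$, $v_0=2(L-a)$, $\xi_0=(1,q_0)$, and $\eta_0=(1,r_0)$.*

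*Proof:* Let $z\ne0$ be small and $w=z+z^{-1}$. By (2.2) and (2.5),

$$F(z)=(z^{-1}-z)\,e_a^T\big(A+(w-2)I\big)^{-1}e_a.$$

The tridiagonal matrix of order $l-1$ with diagonal $w$ and off-diagonals $-1$ has an inverse whose first and last diagonal entries equal

$$s_l=\frac{z(1-z^{2l-2})}{1-z^{2l}}.$$

This formula gives $s_1=0$, as required for an empty block. Taking the Schur complement at node $a$ gives

$$\frac{z^{-1}-z}{F}=\rho(w-2s_a)+(1-\rho)(w-2s_{L-a}).$$

Also $w-2s_l=(z^{-1}-z)(1+z^{2l})/(1-z^{2l})$. With $X=z^{2a}$ and $Y=z^{2(L-a)}$ we obtain

$$\frac1F=\rho\,\frac{1+X}{1-X}+(1-\rho)\frac{1+Y}{1-Y},\qquad G_0=\frac{XY-\rho X-(1-\rho)Y}{1-(1-\rho)X-\rho Y}.$$

This is (2.10), because $\alpha(\xi_0,\eta_0)=\rho$ and $\alpha(\eta_0,\xi_0)=1-\rho$. ∎

Since $u_0$ and $v_0$ are even, we halve them. In the rest of this section, Euclid's algorithm starts from $u=a$, $v=L-a$, with weights $q_0,r_0$, and $d=\gcd(a,L)$. Let

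$$T_k=qr(q+r)\ \text{ at level }L-k,\qquad \Theta=ar_0+(L-a)q_0.$$

Let $W$ be the function (2.14) for $f(u,q)=q^3$.

**Theorem 4.1** *For the matrix (4.1) and $b=e_a$, CG and MINRES terminate at step $L-d$. For every earlier $k$, with $h=L-k$ and the state at level $h$,*

$$E_k-E_{k+1}=\frac{T_0}{2T_k}, \tag{4.2}$$

$$E_k=\frac{T_0}{2\Theta^2}\left[(h-u)\frac{u^2}q+(h-v)\frac{v^2}r+(u+v-h)\frac{(u-v)^2}{q+r}\right], \tag{4.3}$$

$$M_k=\frac{3T_0}{W(h)+W(h-1)-2W(L)}. \tag{4.4}$$

*For the model problem, $T_0=2$ and $\Theta=W(L)=L$.*

*Proof:* All signs in Lemma 4.1 are $+1$, so Theorem 2.1 gives $D=2(L-d)$. Levels $2h$ and $2h-1$ of the original algorithm both correspond to level $h$ of the halved one. Hence

$$P_{2k}(\nu)=P_{2k+1}(\nu)=T_k/T_0,$$

and (4.2) follows from (2.6).

By Lemma 2.4(a),

$$\frac{u^2}q+\frac{v^2}r-\frac{(u-v)^2}{q+r}=\frac{(ur+vq)^2}{qr(q+r)}=\frac{\Theta^2}{T_k}.$$

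Lemma 2.4(b) with $f(u,q)=u^2/q$, for which $W_f(d)=0$, now sums (4.2) to (4.3).

Finally, $q^3+r^3-(q+r)^3=-3qr(q+r)$. So $3\sum_{l<k}T_l=W(L-k)-W(L)$ for $0\le k\le L-d$. By Lemma 2.1 and (2.3),

$$\frac{T_0}{M_k}=\sum_{l<k}T_l+\sum_{l\le k}T_l,$$

which gives (4.4). ∎

In the model problem, then, each CG step lowers the squared energy error by the reciprocal of the integer $qr(q+r)$. The example in Section 1 comes from the weights $(1,1),(1,2),(3,2),(3,5),(8,5)$.

The formulas also let us compare different point loads. In particular, the case solved in [6, Theorem 4.2] is extremal.

**Theorem 4.2** *For the model problem with $b=e_a$, let $1\le k<L-d$ and $h=L-k$. Then*

$$\frac6{(k+1)(k+2)(2k+3)}\le M_k\le\frac{3h^2}{L(L^2-h^2)}, \tag{4.5}$$

*and the lower bound is attained for $a=1$. If the partial quotients of $a/(L-a)$ are at most $K$, then*

$$E_k\asymp_K\frac{h^4-d^4}{L^3}. \tag{4.6}$$

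*Proof:* At level $j$, the multiplicities $j-u$, $j-v$, $u+v-j$ in (2.14) are nonnegative integers with sum $j$. Also

$$(j-u)q+(j-v)r+(u+v-j)(q+r)=ur+vq=L.$$

So $W(j)$ is the sum of the cubes of $j$ positive integers whose sum is $L$. This holds for $j=d$ too, because $d(q+r)=L$ in the last state. By convexity,

$$L^3/j^2\le W(j)\le(L-j+1)^3+j-1.$$

The upper estimate, at $j=h$ and $j=h-1$, gives

$$W(h)+W(h-1)-2L\le k(k+1)(k+2)+(k+1)(k+2)(k+3).$$

With (4.4), this is the lower bound in (4.5). For $a=1$ we have $T_l=(l+1)(l+2)$, and equality holds. The lower estimate, together with $W(h-1)\ge W(h)$, gives the upper bound in (4.5).

For (4.6), Lemma 2.4(c) gives $T_{L-j}\asymp_K(L/j)^3$. By (4.2), $E_k=\sum_{j=d+1}^h1/T_{L-j}$, and the claim follows. ∎

Thus the difficulty of the model problem depends on the arithmetic of the load position. A load at the midpoint is resolved in $L/2$ steps. A load with $d=1$ and bounded partial quotients needs all $n$ steps, and until then its relative CG residual $\sqrt{E_k/E_0}$ is of order $(1-k/L)^2$.

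## 5 Concluding Remarks

We have computed the CG and MINRES residuals of two classical hard cases for the family (2.12), which includes every point load. The computation reduces to Euclid's algorithm, and it needs only the resolvent identity behind (2.10), not an eigen-decomposition. Further systems are covered directly.

- If the $\cos\theta_j$ are the zeros of the $n$th Chebyshev polynomial of the first kind, Theorem 2.2 applies with $N=2n$ and $\varepsilon=-1$.
- For a dipole $b=e_a-e_{a+1}$, the numbers $g_j^2/\lambda_j$ are proportional to $1-\cos2a\theta_j$ in Frank's example and to $1+\cos(2a+1)\theta_j$ in the model problem. The CG residuals are therefore given, up to scaling, by the first formula in (2.13).

We do not claim an exact formula for arbitrary $b$; outside the families treated here we have only the bounds of Remark 2.2. Two loads in general position would introduce a third exponent into $G_0$, and we do not know an analogue of Lemma 2.3 for that case.

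## References

[1] B. Beckermann and A. B. J. Kuijlaars, *Superlinear CG convergence for special right-hand sides*, Electron. Trans. Numer. Anal., 14 (2002), pp. 1–19.

[2] W. L. Frank, *Solution of linear systems by Richardson's method*, J. ACM, 7 (1960), pp. 274–286.

[3] G. H. Golub and D. P. O'Leary, *Some history of the conjugate gradient and Lanczos algorithms: 1948–1976*, SIAM Rev., 31 (1989), pp. 50–102.

[4] M. Hata, *Farey fractions and sums over coprime pairs*, Acta Arith., 70 (1995), pp. 149–159.

[5] M. A. Jafarizadeh, S. Salimi, and R. Sufiani, *Investigation of continuous-time quantum walk by using Krylov subspace-Lanczos algorithm*, arXiv:quant-ph/0606241, 2006.

[6] R.-C. Li, *A note on hard cases for conjugate gradient method*, Technical Report 06-01, Department of Mathematics, University of Kentucky.

[7] ——, *Convergence of CG and GMRES on a tridiagonal Toeplitz linear system*, BIT, 47 (2007), pp. 577–599.

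[8] ——, *On Meinardus' examples for the conjugate gradient method*, Math. Comp., 77 (2008), pp. 335–352.

[9] R.-C. Li and W. Zhang, *The rate of convergence of GMRES on a tridiagonal Toeplitz linear system*, Numer. Math., 112 (2009), pp. 267–293.

[10] J. Liesen and P. Tichý, *On the worst-case convergence of MR and CG for symmetric positive definite tridiagonal Toeplitz matrices*, Electron. Trans. Numer. Anal., 20 (2005), pp. 180–197.

[11] G. Meinardus, *Über eine Verallgemeinerung einer Ungleichung von L. V. Kantorowitsch*, Numer. Math., 5 (1963), pp. 14–23.

[12] A. E. Naiman, I. M. Babuška, and H. C. Elman, *A note on conjugate gradient convergence*, Numer. Math., 76 (1997), pp. 209–230.

[13] B. Simon, *Orthogonal Polynomials on the Unit Circle, Parts 1 and 2*, American Mathematical Society, Providence, 2005.

[14] N. B. Slater, *Gaps and steps for the sequence $n\theta$ mod 1*, Proc. Cambridge Philos. Soc., 63 (1967), pp. 1115–1123.

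[15] A. Zhedanov, *On the polynomials orthogonal on regular polygons*, J. Approx. Theory, 97 (1999), pp. 1–14.
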